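# Beyond Approximation: Exact Representation by Affine Coupling Flows of Constant Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

We study which maps and distributions an affine coupling flow can represent exactly. Existing universality theorems describe the closure of the model class, and do not say whether the error can reach zero at any finite depth. We prove that there is an absolute constant $K$ such that, in every dimension $d\ge2$, every bijection of $\mathbb R^d$ that preserves null sets in both directions equals almost everywhere a composition of $K$ affine coupling layers with Borel conditioners. The layers use one fixed partition of the coordinates, with no padding and no linear mixing. In particular, every diffeomorphism and every almost everywhere positive density is represented exactly at constant depth. Additive layers likewise represent every volume-preserving bijection. Some irregularity is necessary: with smooth conditioners, there are analytic densities that no finite depth represents.

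## 1 Introduction

A normalizing flow models a density through an invertible map that sends the data to a Gaussian. RealNVP [7] builds this map from affine coupling layers
$$
(x,y)\mapsto\bigl(e^{s(y)}\odot x+t(y),\;y\bigr),
$$
with the roles of the two blocks alternating. NICE [6] is the additive case $s=0$. The *conditioners* $s$ and $t$ can be arbitrary, since neither inverting a layer nor computing its volume change requires inverting or differentiating them.

One line of work shows that these layers are *universal approximators*. Teshima et al. [19] and Ishikawa et al. [13] proved $L^p$ approximation of diffeomorphisms, and hence weak approximation of distributions. Koehler et al. [15] obtained Wasserstein approximation with three layers, using scales that degenerate as the error decreases. Lee et al. [17] constructed well-conditioned flows for log-concave targets with Gaussian padding, and Draxler et al. [9] proved that well-conditioned blocks, added one at a time, converge in a loss-improvement criterion. Gu et al. [10] sketched an approximation argument for three affine autoregressive blocks. Each of these results produces a sequence of flows whose limit need not be a flow.

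Much less is known about the model class *itself*. Koehler et al. [15] showed that every linear map of positive determinant is exactly a product of a constant number of linear coupling layers. A nonlinear analogue meets the difficulty of Hilbert's thirteenth problem, because an arbitrary function of $d$ variables must be built from finitely many functions of fewer variables. Kolmogorov's superposition theorem [16] does this with $2d+1$ parallel channels. A flow has no spare coordinate, and it cannot free one, since every layer preserves absolute continuity. Abért and Keleti [1] wrote every permutation of the plane as 209 additive layers, but their conditioners are not measurable in general and define no density. To our knowledge, it has remained open whether every positive density is represented at some finite depth, and whether the class keeps growing with depth.

We settle both questions. The main idea is to treat the low-order digits of the coordinates as hidden variables. They hold unknown values and can never be cleared, yet they can carry out an arbitrary computation *while an unrelated flow moves the leading digits*. New corrections therefore fit into layers that are already in use, and a category argument turns approximation into equality. The paper contributes the following.

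- **Computation in hidden digits.** A constant number of layers can apply any position-dependent permutation to hidden registers, alongside any given flow (Lemmas 2 and 3).
- **Local universality.** Arbitrarily small perturbations of any 200-layer additive flow on the torus approximate an open set of volume-preserving maps (Proposition 1).
- **Exact representation.** Fewer than $10^5$ layers represent every nonsingular bijection and every positive density, in every dimension $d\ge 2$ (Theorem 7 and Corollary 8).
- **Necessity of irregularity.** With smooth conditioners the statement fails at every finite depth, even for analytic densities (Theorem 9).

## 2 Preliminaries

### 2.1 Nonsingular maps

All sets and maps are Borel, and maps that agree almost everywhere are identified. Write $\lambda$ for Lebesgue measure. A bijection $T$ between subsets of $\mathbb R^d$ is *nonsingular* if $T$ and $T^{-1}$ preserve null sets. Its *Jacobian* $J_T>0$ is defined by $\lambda(TA)=\int_AJ_T\,d\lambda$. It is *volume-preserving* if $J_T=1$.

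A function $f$ on a standard probability space is *diffuse* if the conditional law of the point given $f$ is almost surely nonatomic. This property is unchanged when the measure is replaced by an equivalent one. We use three standard facts [11, 14, 20].

**(F1)** Any two nonatomic standard probability spaces are isomorphic. Hence two subsets of $\mathbb R^d$ of equal measure, finite or infinite, are related by a volume-preserving bijection. Two subsets of positive measure are related by a nonsingular one.

**(F2)** If $f$ is diffuse, there is a uniform variable $U$ independent of $f$ such that $(f,U)$ is almost everywhere injective. Splitting $U$ into two independent uniform variables and applying (F1) identifies the space with a product of two unit cubes on which $f$ depends only on the first factor.

**(F3)** Let $\Omega=\mathbb R^d/\mathbb Z^d$. The volume-preserving bijections of $\Omega$ form a Polish group $\operatorname{Aut}(\Omega)$ under convergence in measure. This is the same as weak convergence of the *graph measures*, the laws of $(Z,TZ)$ for uniform $Z$.

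A *grid permutation* of level $N$ permutes the cubes of side $1/N$ in $\Omega$ by translations. Their graph measures are weakly dense among all laws on $\Omega^2$ with uniform marginals. Indeed, one approximates the doubly stochastic matrix of cube-to-cube masses by a rational one, subdivides the cubes, and matches the pieces. In particular, grid permutations are dense in $\operatorname{Aut}(\Omega)$.

### 2.2 From approximation to equality

The following is a classical category argument in the manner of Pettis [18].

**Lemma 1.** *Let $\Pi$ be a continuous map from a Polish space $\mathcal C$ to a Polish group $G$. Suppose that $\Pi(\mathcal C)$ is dense, and that the closure of $\Pi(\mathcal U)$ has nonempty interior for every nonempty open $\mathcal U\subseteq\mathcal C$. Then every $T\in G$ equals $AB^{-1}$ for some $A,B\in\Pi(\mathcal C)$.*

*Proof.* The set $I=\Pi(\mathcal C)$ is analytic, so it has the Baire property [14]. If it is not comeager, there is a nonempty open $O$ such that $I\cap O$ is covered by countably many closed nowhere dense sets $N_k$. The closed sets $\Pi^{-1}(N_k)$ then cover the nonempty open set $\Pi^{-1}(O)$. By Baire's theorem one of them has interior, contrary to the hypothesis. So $I$ and $TI$ are comeager, and they intersect. ∎

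Universal approximation is the first hypothesis of Lemma 1. Most of our work goes into the second.

## 3 The Flow Model

Fix $a,b\ge1$ with $a+b=d$, and write $z=(x,y)\in\mathbb R^a\times\mathbb R^b$. The vector $e_1$ is the first basis vector of either block.

**Definition 3.1 (Coupling flow).** An *$x$-layer* is a map $(x,y)\mapsto(e^{s(y)}\odot x+t(y),y)$ with Borel $s,t:\mathbb R^b\to\mathbb R^a$. A *$y$-layer* is defined symmetrically. A layer is *additive* if $s=0$. A *flow of depth $K$* is a composition of at most $K$ layers. Additive flows on $\Omega$, and on its grid $\Omega_N=(N^{-1}\mathbb Z/\mathbb Z)^d$, are defined using addition modulo one.

The inverse of a layer is a layer. By Fubini's theorem every flow $F$ is nonsingular, and $\log J_F(z)$ is the sum of the log-scales met along the trajectory of $z$. With $\varphi$ the standard Gaussian density, the model density is
$$
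p_F(z)=\varphi(F(z))\,J_F(z). \tag{1}
$$

We describe the hidden digits by a finite model.

**Definition 3.2 (Register program).** A *register* is a variable in a finite abelian group, attached to the $x$-side or the $y$-side. A *register program* acts on a position $(x,y)\in\Omega_N$ and finitely many registers by alternating layers. An $x$-layer adds, to $x$ and to the $x$-side registers, arbitrary functions of $y$ and the $y$-side registers. A $y$-layer does the reverse. The position and the registers start independent and uniform. The program *follows* an additive flow on $\Omega_N$, called the *background*, if the position moves by that flow whatever the registers hold.

Computing with registers of unknown content is the idea behind Ben-Or and Cleve's programs [3] and catalytic computation [4]. Koehler et al. [15] also store information in low-order digits. The new difficulty here is that the input of the computation changes in every layer.

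## 4 Representation result

No layer sees both halves of the position. Nevertheless, a function of the whole position can be added to a register.

**Lemma 2 (Writing on a moving background).** *Take six alternating background layers, registers $r_1,\dots,r_k,w$, and any function $f(z,r_1,\dots,r_k)$ with values in the group of $w$, where $z$ is the initial position. There is a program with three extra registers that follows the background, leaves $r_1,\dots,r_k$ unchanged, and replaces $w$ by $w+f$, for all initial values.*

*Proof sketch.* Each side holds an array indexed by its own possible states. The opposite side does not know which entry matters, so it updates every entry as if that one did, much as in private information retrieval [5]. The unknown initial entries cancel. ∎

**Lemma 3 (Permuting a register).** *Take 48 alternating background layers and a pair $V=(V^x,V^y)\in\mathbb Z_m^2$ of registers, one on each side. Let $\pi_z$ be permutations of $\mathbb Z_m^2$ indexed by the initial position, and let $\varepsilon>0$. There is a program that follows the background and replaces $V$ by $\pi_z(V)$, except on an event of probability at most $\varepsilon$ that depends only on the initial values of its extra registers.*

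*Proof sketch.* Encode $V$ in the location of the largest entry of a random array. Permuting that location is a linear operation on the array, so it can be done by additions. Eight applications of Lemma 2 suffice. ∎

Let $\mathcal C$ be the space of conditioners of 200 alternating additive layers on $\Omega$, starting with an $x$-layer. It is Polish under the maximum of the 200 $L^1$ distances. The composition map $\Pi:\mathcal C\to\operatorname{Aut}(\Omega)$ is continuous, because each layer depends continuously on its conditioner and group multiplication is continuous.

**Proposition 1 (Local universality).** *The set $\Pi(\mathcal C)$ is dense in $\operatorname{Aut}(\Omega)$. For every nonempty open $\mathcal U\subseteq\mathcal C$, the closure of $\Pi(\mathcal U)$ has nonempty interior.*

*Proof sketch.* Split a flow in $\mathcal U$ into four blocks and add a little noise to each. For an open set of maps $T$, the four noises can be coupled so that each is independent of the current position and yet the trajectory ends at $T(z)$. Read the noises from a register, update it between blocks by Lemma 3, and store all registers in low-order digits. ∎

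**Example for Proposition 1.** Suppose that all four noises are uniform. Let $Z_0,Z_1,Z_2,Z_3$ be independent uniform positions and put $Z_4=TZ_0$. Every consecutive pair is independent, so every step looks like pure noise. After the first step the position says nothing about $Z_0$. The register retains that information and supplies the final shift.

Lemma 1 and Proposition 1 immediately give exact representation on the torus.

**Theorem 4.** *Every element of $\operatorname{Aut}(\Omega)$ is a composition of 400 additive layers, with a fixed sequence of layer types.*

Two further tools carry this to $\mathbb R^d$. A log-scale is constant along its active block, whereas a general log-Jacobian may be injective. The first tool bridges this difference.

**Lemma 5.** *Every bounded function on a nonatomic standard probability space is a sum of two bounded diffuse functions.*

A *cell* is a set $(n,n')+[0,1)^d$, with $x$-index $n\in\mathbb Z^a$ and $y$-index $n'\in\mathbb Z^b$. A *slide* is an additive layer whose shift is an integer vector depending only on the index of the conditioning block. A union of cells is *thin* if one slide gives its cells pairwise distinct $x$-indices or pairwise distinct $y$-indices.

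**Lemma 6.** *Every volume-preserving bijection between subsets of thin sets is the restriction of an additive flow of depth 4009. Every nonsingular bijection between such subsets is the restriction of a flow of depth 12029 with at most two non-additive layers.*

We can now state the main theorem.

**Theorem 7 (Exact representation).** *For all $a,b\ge1$, every nonsingular bijection of $\mathbb R^d$ equals almost everywhere an affine coupling flow of depth less than $10^5$, with at most twelve non-additive layers. If the bijection preserves volume, all layers can be additive.*

*Proof sketch.* Two thin sets cover $\mathbb R^d$, and every bijection is a product of three maps, each supported on one of them. Lemma 6 realizes such a map on a thin set but disturbs the complement. A commutator cancels the disturbance. ∎

The converse statements are immediate, so the theorem characterizes both model classes. It covers every $C^1$ diffeomorphism and every deeper coupling flow. The depth hierarchy therefore collapses at a level independent of the dimension.

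**Corollary 8 (Exact densities).** *A probability density $p$ equals $p_F$ for some flow $F$ if and only if $p>0$ almost everywhere. In that case:*

1. *$F$ can be taken of depth less than $10^5$.*
2. *For every $\varepsilon>0$, a flow of the same depth with continuous conditioners has density exactly $p$ on a set of $p$-probability at least $1-\varepsilon$.*
3. *There are ReLU networks that converge almost everywhere to the conditioners of $F$ and whose model densities converge to $p$ in total variation.*

The Borel conditioners cannot be replaced by smooth ones, even if the depth may depend on the target.

**Theorem 9.** *For every $d\ge2$ there is a real-analytic density $p$, with $\log(p/\varphi)$ bounded, that is not the density of any finite-depth affine coupling flow with $C^\infty$ conditioners.*

Full proofs are in Appendix A.

## 5 Conclusion

Affine coupling flows with unrestricted conditioners are exactly the nonsingular bijections, and their densities are exactly the almost everywhere positive ones (Theorem 7 and Corollary 8). A depth independent of the target and the dimension suffices, while smooth conditioners fail at every finite depth (Theorem 9). The result concerns representation only. Its conditioners come from a category argument, it gives no bound on network size, and the constant is large and unoptimized. We do not know the least sufficient depth, or whether continuous conditioners can represent every continuous positive density with no exceptional set.

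## A Technical appendices

### A.1 Proof of Lemma 2

By symmetry let $w$ be on the $y$-side, with values in a group $\Gamma$. Five consecutive layers among the six begin with a $y$-layer. We use these five and do nothing to the registers in the remaining one.

Let $\mathcal X$ be the set of joint values of $x$ and the $x$-side registers among $r_1,\dots,r_k$. Define $\mathcal Y$ likewise. Let $(i_0,j_0)\in\mathcal X\times\mathcal Y$ be the state after layer 1. Layer 2 changes $i_0$ to $i_1$, and layer 3 changes $j_0$ to $j_1$. Since the background is bijective, there are fixed functions $I,J,\tilde f$ with
$$
j_1=J(i_0,j_0),\qquad i_0=I(i_1,j_1),\qquad f=\tilde f(i_1,j_1).
$$
Add registers $\xi\in\Gamma^{\mathcal X}$ and $\zeta\in\Gamma$ on the $x$-side, and $\eta\in\Gamma^{\mathcal Y}$ on the $y$-side. Perform the following additions.

| Layer | Side | Register | Amount added |
|---|---|---|---|
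| 1 | $y$ | $w$ | $\xi[i_0]$ |
| 2 | $x$ | $\xi[i]$, for every $i$ | $\eta[J(i,j_0)]$ |
| 3 | $y$ | $\eta[j]$, for every $j$ | $\tilde f(i_1,j)-\xi[I(i_1,j)]-\zeta$ |
| 4 | $x$ | $\zeta$ | $\eta[j_1]$ |
| 5 | $y$ | $w$ | $\zeta$ |

Each amount depends only on the current state of the opposite side. Let $\alpha,\beta,\gamma$ be the initial values of $\xi[i_0],\eta[j_1],\zeta$. After layer 2 we have $\xi[i_0]=\alpha+\beta$. After layer 3,
$$
\eta[j_1]=\beta+f-(\alpha+\beta)-\gamma=f-\alpha-\gamma .
$$
After layer 4 we have $\zeta=f-\alpha$. Layers 1 and 5 thus add $\alpha+(f-\alpha)=f$ to $w$. ∎

### A.2 Proof of Lemma 3

Add two registers $W,W'$, each an array indexed by $\mathbb Z_m^2$ with entries in $\mathbb Z_L$. Let $\operatorname{top}(W)$ be the index of the largest entry, using representatives $0,\dots,L-1$ and any rule for ties. For large $L$, the initial array $W_0$ has distinct entries with probability at least $1-\varepsilon$. Assume that it does, and put $u=\operatorname{top}(W_0)$.

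A permutation $\sigma$ of the indices acts linearly on arrays by $(\sigma W)[\sigma(i)]=W[i]$. Let $v$ be the initial value of $V$. In terms of the *current* value of $V$, define
$$
\sigma(i)=i+V,\qquad \tau(i)=\pi_z(i+V)-V .
$$
Perform these operations in order.

1. Subtract $\sigma^{-1}W'$ from $W$, then add $\sigma W$ to $W'$. Now $W'=\sigma W_0$, so $\operatorname{top}(W')=u+v$.
2. Subtract $\operatorname{top}(W')$ from $V$, one component at a time. Now $V=-u$.
3. Subtract $\tau^{-1}W$ from $W'$, then add $\tau W'$ to $W$. Now $W$ is $\tau$ applied to the array $W'$ of step 1, so $\operatorname{top}(W)=\tau(u+v)=\pi_z(v)+u$.
4. Add $\operatorname{top}(W)$ to $V$, one component at a time. Now $V=\pi_z(v)$.

Each of the eight operations adds to one register a function of $z$ and the other registers. The current position always determines $z$. Lemma 2 therefore implements each operation in six layers. ∎

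### A.3 Proof of Proposition 1

**Step 1: Noisy blocks.** Continuous conditioners are dense in $\mathcal C$, so $\mathcal U$ contains a ball of some radius $2\delta$ around a continuous tuple. Split this tuple into four blocks of 50 layers. For $r=(r^x,r^y)\in\Omega$, let $F_i(z;r)$ be block $i$ with $r^x$ added to its first conditioner and $r^y$ to its second.

Both $z\mapsto F_i(z;r)$ and $r\mapsto F_i(z;r)$ are volume-preserving homeomorphisms. Let $r_i(z,z')$ be the unique $r$ with $F_i(z;r)=z'$. It is continuous in $(z,z')$. If the noise has a continuous product density $\nu_i(r)=\nu_i^x(r^x)\nu_i^y(r^y)$, then block $i$ has the transition density
$$
k_i(z,z')=\nu_i(r_i(z,z')).
$$
This density is continuous and integrates to one in either argument.

Choose $\nu_2,\nu_3$ strictly positive, with mean distance from zero less than $\delta$. Put
$$
c=(\min k_2)(\min k_3)>0,\qquad q(z_1,z_3)=\int k_2(z_1,z_2)k_3(z_2,z_3)\,dz_2 .
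$$

**Step 2: An open set of targets.** For a law $\mu$ on $\Omega^2$ with uniform marginals, put
$$
\rho_\mu(z_1,z_3)=\int k_1(z_0,z_1)\,k_4(z_3,z_4)\,\mu(dz_0,dz_4).
$$
The kernels are uniformly continuous, so weak convergence of $\mu$ implies uniform convergence of $\rho_\mu$. Write $\rho_T$ when $\mu$ is the graph measure of $T$. By (F3), the set
$$
O=\{T\in\operatorname{Aut}(\Omega):\|\rho_T-q\|_\infty<c\}
$$
is open.

We choose $\nu_1,\nu_4$ to make it nonempty. Let $\mu_0$ have density $q\bigl(F_1(z_0;0),F_4(\cdot\,;0)^{-1}(z_4)\bigr)$. Its marginals are uniform. As the supports of $\nu_1,\nu_4$ shrink to zero, $\rho_{\mu_0}(z_1,z_3)$ is an average of values of $q$ at points uniformly close to $(z_1,z_3)$. Take both supports within distance $\delta/2$ of zero, and small enough that $\|\rho_{\mu_0}-q\|_\infty<c$. Graph measures approximate $\mu_0$ weakly, so $O\ne\emptyset$.

It now suffices to show that every grid permutation $T\in O$ lies in the closure of $\Pi(\mathcal U)$.

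**Step 3: A random path ending at $T(z)$.** Let $N$ be a large multiple of the level of $T$, so that $T$ permutes $\Omega_N$. Round the conditioners to the grid. Replace $\nu_i^x,\nu_i^y$ by rational-valued densities relative to the uniform grid measures, with uniform error tending to zero as $N\to\infty$.

Define $F_i,r_i,k_i,q,\rho_T$ on the grid by the same formulas, with averages in place of integrals. The discrete kernels still average to one in either argument. By uniform continuity and convergence of Riemann sums, the discrete $k_i,q,\rho_T$ converge uniformly to the original ones. Hence for large $N$,
$$
h(z_1,z_2,z_3)=k_2(z_1,z_2)k_3(z_2,z_3)+\rho_T(z_1,z_3)-q(z_1,z_3)>0. \tag{2}
$$
Both $\rho_T$ and $q$ average to one in either argument. The three pair marginals of $h$ are therefore $k_2$, $k_3$ and $\rho_T$.

Draw $Z_0$ uniformly and put $Z_4=TZ_0$. Given these, draw $Z_1$ and $Z_3$ independently with densities $k_1(Z_0,\cdot)$ and $k_4(\cdot,Z_4)$. Then $(Z_1,Z_3)$ has density $\rho_T$. Draw $Z_2$ with density $h(Z_1,\cdot,Z_3)/\rho_T(Z_1,Z_3)$.

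Every pair $(Z_{i-1},Z_i)$ now has density $k_i$. Thus $Z_{i-1}$ is uniform, and $R_i=r_i(Z_{i-1},Z_i)$ is independent of it with density $\nu_i$. All probabilities are rational.

**Step 4: A program for the path.** Let $m$ be a common denominator of the path probabilities and the noise probabilities. Realize the path on a uniform sample space $\Sigma$ with $N^dm^2$ points. Choose maps $\theta_i^x,\theta_i^y$ on $\mathbb Z_m$ that send the uniform law to the laws of $R_i^x,R_i^y$.

For every $z$ and $r$, the sets
$$
\{Z_{i-1}=z,\ R_i=r\}\subseteq\Sigma
\quad\text{and}\quad
\{v\in\mathbb Z_m^2:\theta_i^x(v^y)=r^x,\ \theta_i^y(v^x)=r^y\}
$$
have the same size. Matching them defines $V_i:\Sigma\to\mathbb Z_m^2$ such that $(Z_{i-1},V_i)$ is a bijection onto $\Omega_N\times\mathbb Z_m^2$ and
$$
R_i=\bigl(\theta_i^x(V_i^y),\theta_i^y(V_i^x)\bigr).
$$
Since $F_i(\cdot\,;r)$ is bijective, $(Z_i,V_i)$ is also a bijection. For $i\le3$, comparison with $(Z_i,V_{i+1})$ gives permutations $\pi_{i,z}$ with $V_{i+1}=\pi_{i,Z_i}(V_i)$.

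The program has a register pair $V$. In block $i$, the first layer adds $\theta_i^x(V^y)$ to its shift of $x$, and the second adds $\theta_i^y(V^x)$ to its shift of $y$. The other 48 layers follow the background. For $i\le3$ they also apply $\pi_{i,Z_i}$ to $V$, by Lemma 3 with fresh extra registers. This is allowed because the position before those layers determines $Z_i$.

Identify the initial pair $(z,V)$ with $(Z_0,V_1)$. With probability at least $1-3\varepsilon$, the program passes through $Z_1,Z_2,Z_3$ and ends at $Z_4=Tz$.

**Step 5: Storing the registers.** Write the product of the $x$-side register groups as $\mathbb Z_{n_1}\times\dots\times\mathbb Z_{n_k}$. Expand the first coordinate of $x$ in the mixed radix
$$
(N,\ G,\ n_1,\ G,\ n_2,\ \dots,\ G,\ n_k).
$$
The first digit belongs to the grid position, the digits of radix $n_j$ are the registers, and those of radix $G$ are guards. Do the same for $y$. For a uniform point of $\Omega$, the grid position and all the other digits are independent and uniform.

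Convert each program layer into an additive layer on $\Omega$. It reads the grid position and register digits of the conditioning block. It then adds the prescribed grid shift, together with each register increment, represented in $\{0,\dots,n_j-1\}$ and multiplied by its place value.

As long as no guard overflows, each register is updated modulo $n_j$ and carries at most one into the preceding guard. No guard overflows if all guards start below $G-200$, which has probability at least $1-\varepsilon$ for large $G$. The resulting flow therefore sends $z$ into the cube of side $1/N$ containing $Tz$, with probability at least $1-4\varepsilon$.

The register increments contribute less than $1/N$ to each shift. Each new conditioner thus differs from the original continuous one by $o(1)$ as $N\to\infty$, plus, in eight layers, a noise term of mean size at most $\delta+o(1)$. So the new tuple lies in $\mathcal U$ for large $N$. Letting $N\to\infty$ and $\varepsilon\to0$ shows that $T$ is in the closure of $\Pi(\mathcal U)$.

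**Step 6: Density.** Take all $\nu_i\equiv1$. Then $k_i=q=\rho_T=c=1$, so $O=\operatorname{Aut}(\Omega)$. Steps 3–5, without the requirement of staying in $\mathcal U$, show that $\Pi(\mathcal C)$ is dense. ∎

### A.4 Proof of Lemma 5

After an affine rescaling, write $f=\sum_{k\ge1}2^{-k}d_k$ with binary digits $d_k$. Inductively choose $(\alpha_k,u_k)$ uniform on $\{0,\dots,k^2-1\}\times\{0,1\}$, independent of the collection consisting of $d_1,\dots,d_k$ and all earlier pairs. This is possible because that collection generates a finite partition and the space is nonatomic.

Write $\alpha_k+d_k=\beta_k+k^2c_k$ with $0\le\beta_k<k^2$ and $c_k\in\{0,1\}$. Then $f=f_1+f_2$ for the bounded functions
$$
f_1=-\sum_k2^{-k}\alpha_k,\qquad f_2=\sum_k2^{-k}(\beta_k+k^2c_k).
$$
The pair $(\beta_k,u_k)$ is also uniform and independent of the same collection. Hence the sequence of fair bits $u=(u_k)$ is independent of $\alpha=(\alpha_k)$, and it is also independent of $\beta=(\beta_k)$. The conditional laws given $\alpha$, and those given $\beta$, are therefore nonatomic.

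Since $\Pr(c_k=1)\le k^{-2}$, the sequence $c=(c_k)$ almost surely has finite support. It thus takes countably many values, so conditioning on $(\beta,c)$ still gives nonatomic laws. Finally, $f_1$ is a function of $\alpha$, $f_2$ is a function of $(\beta,c)$, and mixtures of nonatomic laws are nonatomic. ∎

### A.5 Proof of Lemma 6

Put $L=2^d+1$ and $C_n=(Lne_1,Lne_1)+[0,1)^d$ for $n\ge1$.

**Step 1: Moving to the diagonal.** Three slides send the $n$-th cell of a thin set to $C_n$, for any enumeration. After the first slide the cells have, say, distinct $x$-indices. The second sets their $y$-indices to $Lne_1$, and the third does the same for their $x$-indices.

A union of cells is thin whenever only finitely many of its cells share each $y$-index, since these finite rows can be shifted to disjoint ranges. The same holds with $x$ and $y$ exchanged.

**Step 2: Addition modulo one.** Let $(x_0,y)\in[0,1)^d$ and $t(y)\in[0,1)^a$. Number the vectors $\kappa\in\{0,1\}^a$ by $j(\kappa)\in\{0,\dots,2^a-1\}$. Apply five additive layers on $\mathbb R^d$.

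1. Add $t(y)$ to $x$. Its integer part is now the carry $\kappa=\lfloor x_0+t(y)\rfloor$.
2. Add $j(\kappa)e_1$ to $y$. The new value determines both $\kappa$ and the original $y$.
3. Subtract $\kappa+t(y)$ from $x$, using the original $y$. Now $x=x_0-\kappa$, with integer part $-\kappa$.
4. Subtract $j(\kappa)e_1$ from $y$.
5. Add $t(y)$ to $x$.

The result is $(x_0+t(y)\bmod1,\ y)$. The case of a $y$-layer is symmetric.

Throughout, the first coordinate of each block stays in $[-1,2^d)$. When the construction is translated to $C_n$, either block therefore reveals $n$, and all $n$ can be treated in the same layers. By Theorem 4, any family of volume-preserving bijections of the $C_n$ is realized by 2000 additive layers.

**Step 3: Volume-preserving maps.** At a cost of six slides, assume that $T:E\to E'$ with $E,E'\subseteq\bigcup_nC_n$. Put $E_{ij}=E\cap C_i\cap T^{-1}(C_j)$. Choose slabs $B_{ij}\subseteq C_i$, disjoint over $j$, and slabs $B'_{ij}\subseteq C_j$, disjoint over $i$. Each slab restricts only the first coordinate of $y$, to an interval of length $\lambda(E_{ij})$.

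By (F1) and Step 2, 2000 layers send every $E_{ij}$ onto $B_{ij}$. An $x$-layer then reads $(i,j)$ from $y$ and translates $B_{ij}$ to an $x$-index of its own. A $y$-layer reads $(i,j)$ from $x$ and translates the slab to the $y$-range of $B'_{ij}$. Another $x$-layer translates it onto $B'_{ij}$.

What remains of $T$ is a volume-preserving bijection between two subsets of each $C_j$. By (F1) it extends to all of $C_j$, and Step 2 realizes the extensions. The total depth is $6+2000+3+2000=4009$.

**Step 4: Nonsingular maps.** Partition $E$ into countably many pieces of finite positive measure on which $\log J_T$ is bounded. On each piece write $\log J_T=f_1+f_2$ by Lemma 5.

By (F2), a volume-preserving map $U_1$ sends the $n$-th piece onto a box $I_n\times[0,1)^{d-1}$ on which $f_1\circ U_1^{-1}$ depends only on $x$. Choose the intervals $I_n$ at mutual distance greater than one. A single $y$-layer $S_1$ then multiplies the first coordinate of $y$ by $\exp(f_1\circ U_1^{-1})$. The boxes and their images lie in thin sets, since they meet finitely many cells at each $x$-index.

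Each image piece has finite measure, and its Lebesgue measure is equivalent to the transported original measure. The transported $f_2$ is therefore still diffuse. Repeat the construction for $f_2$ to obtain $U_2$ and $S_2$.

The map $\Phi=S_2U_2S_1U_1$ has Jacobian $e^{f_1+f_2}=J_T$, so $U_3=T\Phi^{-1}$ preserves volume. Applying Step 3 to $U_1,U_2,U_3$ gives depth $3\cdot4009+2=12029$. ∎

### A.6 Proof of Theorem 7

We prove both assertions together. In the volume-preserving case, all auxiliary maps are chosen to preserve volume, and *large* means of infinite measure. In the nonsingular case, *large* means of positive measure. By (F1), any two large sets are related by a map of the relevant kind. A map is *supported* on a set if it is the identity elsewhere.

**Step 1: Splitting the map.** We adapt a decomposition used for infinite symmetric groups by Dixon, Neumann and Thomas [8]. Let $P$ be the union of the cells $(n,n')$ with $\|n\|_\infty\le\|n'\|_\infty$, and define $Q$ by the reverse inequality. Both are thin, they cover $\mathbb R^d$, and $M=P\cap Q$ has infinite measure.

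Since $T(M)$ is large, we may assume by symmetry that $T(M)\cap Q$ is large. Put $A=T(P\setminus Q)$. Then $Q\setminus A$ is large. Choose $A'\subseteq M$ with $\lambda(A')=\lambda(A\cap Q)$ and $\lambda(M\setminus A')=\infty$.

Let $g_1$ be supported on $Q$, sending $A\cap Q$ onto $A'$ and $Q\setminus A$ onto $Q\setminus A'$. Then $g_1(A)\subseteq P$, and $P\setminus g_1(A)$ is large. Let $g_2$ be supported on $P$, equal to $(g_1T)^{-1}$ on $g_1(A)$, and sending the rest of $P$ onto $M$.

The map $g_3=g_2g_1T$ is the identity on $P\setminus Q$. Hence $T=g_1^{-1}g_2^{-1}g_3$, with each factor supported on $P$ or $Q$.

**Step 2: Realizing a factor.** We use the infinite repetition device of Anderson [2]. Let $S$ be the union of all cells with $y$-index in $\{4^ke_1:k\ge1\}$. It is thin: shift the cells with the $l$-th $x$-index by $2\cdot4^le_1$ in $y$, and note that the numbers $4^k+2\cdot4^l$ are distinct.

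Let $\sigma$ be the slide that adds $e_1$ to $x$ on $S$ and is the identity elsewhere. Let $D$ consist of the cells of $S$ with $x$-index zero. By Step 1 of Appendix A.5, conjugation by six slides turns any one of our factors into a map $g$ supported on $D$.

Define $H=\sigma^kg\sigma^{-k}$ on $\sigma^kD$ for each $k\ge0$, and let $H$ be the identity elsewhere. The map $\sigma H\sigma^{-1}$ has the same description with $k\ge1$. Therefore
$$
g=H\sigma H^{-1}\sigma^{-1}.
$$
By Lemma 6, some flow $F$ agrees with $H$ on $S$. It maps $S$ onto $S$, and hence the complement onto the complement. So $F\sigma F^{-1}$ and $H\sigma H^{-1}$ agree on $S$, and both are the identity off $S$. It follows that
$$
g=F\sigma F^{-1}\sigma^{-1}\qquad\text{almost everywhere on }\mathbb R^d .
$$

The total depth is at most $3(2\cdot12029+2+12)=72216$. At most $3\cdot2\cdot2=12$ layers are non-additive, and none are in the volume-preserving case. ∎

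### A.7 Proof of Corollary 8

Equation (1) shows that $p_F>0$. Conversely, let $p>0$ almost everywhere. By (F1), some bijection sends $p\,d\lambda$ to $\varphi\,d\lambda$. Both measures are equivalent to $\lambda$, so this bijection is nonsingular. Theorem 7 gives a flow $F$ with $p_F=p$, which proves part 1.

Draw $Z$ from $p$. Along its trajectory, the input of each conditioner has a law equivalent to Lebesgue measure. By the theorems of Lusin and Tietze, each conditioner agrees with a continuous function outside a set of arbitrarily small probability under that law. By a union bound, we can arrange that all conditioner values along the trajectory are unchanged with probability at least $1-\varepsilon$. On that event (1) is unchanged. This proves part 2, and shows that the total variation error is at most $\varepsilon$.

Take $\varepsilon=2^{-n}$. By the Borel–Cantelli lemma, the continuous conditioners converge almost everywhere to those of $F$. ReLU networks approximate continuous functions locally uniformly. Such approximation gives pointwise convergence in (1), and hence convergence in total variation by Scheffé's lemma. At stage $n$, choose networks within $1/n$ of the continuous conditioners on the ball of radius $n$, and with additional total variation error at most $1/n$. This proves part 3. ∎

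### A.8 Proof of Theorem 9

We count Taylor coefficients, an argument that goes back to Hilbert's discussion of analytic superpositions [12]. Let $\gamma_\alpha$, for multi-indices $\alpha$, be independent and uniform on $[-1,1]$. Put
$$
h(z)=e^{-\|z\|_2^2}\sum_\alpha\gamma_\alpha\frac{z^\alpha}{\alpha!},\qquad p\propto\varphi\,e^{h}.
$$
The series is bounded in absolute value by $e^{\|z\|_1}$, so $h$ is analytic and bounded. The derivatives of $h$ at zero of order at most $r$ are an invertible triangular linear function of $(\gamma_\alpha)_{|\alpha|\le r}$. Hence the $\binom{r+d}{d}-1$ derivatives of $\log p$ at zero of orders $1,\dots,r$ have a joint density.

Fix a depth $K\ge1$ and a sequence of layer types. The flow has at most $2dK$ scalar conditioners, each a function of at most $d-1$ variables. By (1) and the chain rule, the same derivatives of $\log p_F$ are a smooth function of at most $2dK\binom{r+d-1}{d-1}$ numbers. These are the derivatives of order at most $r$ of the conditioners along the trajectory of zero.

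For $r=4d^2K$,
$$
\binom{r+d}{d}-1=(4dK+1)\binom{r+d-1}{d-1}-1>2dK\binom{r+d-1}{d-1}.
$$
The attainable derivative vectors thus lie in a smooth image of a space of lower dimension, which is a null set. There are countably many depths and sequences of layer types. Almost surely, therefore, $p$ is represented by none of them. ∎
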